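# Learning Binary Perceptrons Perfectly with Limited Communication

Claude

*Autonomous unpublished manuscript*

Majority rule learns a perceptron with $n$ binary weights exactly from about $\pi n\log n$ uniform examples, although each weight sees only its own input coordinate and the labels. We determine how far this can be improved when the weights may also broadcast a total of $n^\beta$ bits. For odd $n$, a uniformly random target, and fixed $0\le\beta<2$, perfect generalisation has a sharp threshold at

$$\frac{\pi}{4}\left(\sqrt{\min\{1,2-\beta\}}+\sqrt{\min\{1,4-2\beta\}}\right)^2 n\log n$$

examples. The lower bound allows unlimited interaction and computation, and a two-round polynomial time protocol attains it. We also show that, for finding a binary perceptron with a fixed error $0<\varepsilon<1/2$, no protocol using $o(n^2)$ bits improves the leading constant in the sample complexity of majority rule.

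## 1. INTRODUCTION

Let $\mathbb B=\{-1,1\}$ and let $n$ be odd. An unknown target $w\in\mathbb B^n$ labels $m$ independent uniform points of $\mathbb B^n$ by the signs of their inner products with $w$. Multiplying each point by its label gives an $m\times n$ matrix $X$ whose rows $x_t$ are independent and uniform on $\{x:\langle w,x\rangle>0\}$. Write $c_i$ for its $i$th column and $S_i$ for the sum of that column.

Majority rule outputs $\hat w_i=\operatorname{sgn}S_i$. Fang and Venkatesh [5] proved that its threshold for *perfect generalisation*, the event $\hat w=w$, is $m=\pi n\log n$. They single out the locality of the rule as one of its merits: weight $i$ is computed from column $i$ alone. A learner who sees all the columns needs only $1.45n$ examples, by a result of Lyuu and Rivin [8]. How much locality must be surrendered to move from the first figure towards the second?

To make this precise, give processor $i$ the column $c_i$ and the labels. In a *$C$-bit protocol* the processors write at most $C$ bits in total on a common blackboard. The contents of the board determine who writes next and when to stop. Processor $i$ then outputs $\hat w_i\in\mathbb B$ as a function of its data and the transcript $\Pi$. Computation and randomness are free. The labels are independent of $(w,X)$, so they act only as shared coins. Majority rule is a $0$-bit protocol.

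For $0\le\beta<2$, put

$$u=\sqrt{\min\{1,2-\beta\}},\qquad v=\sqrt{\min\{1,4-2\beta\}},\qquad \chi(\beta)=\Big(\frac{u+v}{2}\Big)^2. \tag{1}$$

Theorem 1 shows that, for a uniformly random target, the threshold for $n^\beta$-bit protocols is $\chi(\beta)\,\pi n\log n$.

| Total bits | at most $n$ | $n^{5/4}$ | $n^{3/2}$ | $n^{7/4}$ |
|---|---|---|---|---|
| Threshold divided by $\pi n\log n$ | $1$ | $0.871$ | $0.729$ | $0.364$ |

Thus one bit per weight leaves the constant $\pi$ unchanged, while $n^{0.01}$ bits per weight lower it. Removing the logarithm takes $n^{2-o(1)}$ bits, which is nearly the size of the whole sample.

Much work on distributed learning divides the *examples* among the processors (Balcan *et al.* [1], Braverman *et al.* [3]). The lower bounds of [3] rely on the processors' data being independent given the unknown parameter. Here the columns are dependent, and their dependence is the only reason that communication helps.

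The closest precedent known to us is the work of Hadar, Liu, Polyanskiy, and Shayevitz [7] on estimating a correlation between two parties. They bound the divergence between the transcript and its law under independent inputs, an idea that we adapt to $n$ parties. We also borrow the duality between entropy and Brascamp–Lieb inequalities from Carlen and Cordero-Erausquin [4], and the conditional direct sum method from Bar-Yossef *et al.* [2]. We know of no earlier tradeoff between sample size and communication for recovering a binary perceptron in this model.

Section 2 lists standard facts, and Section 3 describes the protocol. Section 4 quantifies the weak dependence of the columns. Section 5 proves the threshold theorem, and Section 6 treats learning to a fixed error.

## 2. PRELIMINARIES

Logarithms are natural, $\Phi$ is the Gaussian distribution function, $D$ is relative entropy, and $I$ is mutual information. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices, $\|\cdot\|$ is the operator norm. The positive constants $A,c$ may change from line to line and may depend on fixed parameters. Throughout, $n$ is odd and large, and "with high probability" means with probability tending to one.

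On any cube, $U$ is the uniform law and $U_a$ is the product law with mean vector $a$. We write $Z=\sum_jx_j$ and $Z_F=\sum_{j\in F}x_j$. Put

$$\rho_n=2^{-(n-1)}\binom{n-1}{(n-1)/2}\sim\sqrt{2/\pi n}.$$

**Fact 1** (Rectangles). In a protocol with private coins, the probability of a given complete or partial transcript, conditional on the inputs, has the form $\prod_jf_j(c_j)$ with $0\le f_j\le1$.

**Fact 2** (Variational formula). We have $\mathbb E_\nu g\le D(\nu\|\sigma)+\log\mathbb E_\sigma e^g$, with equality when $\nu\propto e^g\sigma$.

**Fact 3** (Column sums). The entries of $w_ic_i$ are independent with mean $\rho_n$. If $m\sim\alpha^2\pi n\log n$, with $\alpha>0$ and $y<\alpha$ fixed, then

$$\mathbb P\{w_iS_i\le y\sqrt{2m\log n}\}=n^{-(\alpha-y)^2+o(1)}.$$

The same estimate holds for the event $0\le w_iS_i-y\sqrt{2m\log n}\le\sqrt m$.

**Fact 4** (Shifted half-spaces). On $\mathbb B^r$, for $s\equiv r+1\pmod2$, let $\Psi(s)=U\{Z>-s\}$. Let $\mu_s$ be uniform on $\{Z>-s\}$, and let $M(s)=\mathbb E_{\mu_s}Z$. Then

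$$\log\Psi(s+2)-\log\Psi(s)=2\sqrt{2/\pi r}+O\big((|s|+1)/r\big)\qquad(|s|\le r/2),$$

$$M(s+2)-M(s)=-4/\pi+O\big((|s|+1)/\sqrt r\big)\qquad(|s|\le\sqrt r).$$

Also $M(s)\sim\sqrt{2r/\pi}$ when $s=o(\sqrt r)$.

**Fact 5** (Gram matrices). If $N\ge1$ and $N\log n=o(m)$, then with high probability every submatrix $X_W$ of at most $N$ columns satisfies $\|X_W^{\mathsf T}X_W-m\,\mathrm{Id}\|\le A\sqrt{mN\log n}$.

**Fact 6** (Hanson–Wright). If $P$ is an orthogonal projection of rank $d$, then $\mathbb E_Ue^{\lambda(d-|Px|^2)}\le e^{A\lambda^2d}$ for $|\lambda|\le c$.

**Fact 7** (Error and distance). The probability that two perceptrons at Hamming distance $H$ disagree on a uniform input is nondecreasing in $H$. It tends to $(2/\pi)\arcsin\sqrt y$ when $H/n\to y\in(0,1)$.

Fact 3 is the usual moderate deviation estimate. The first estimate in Fact 4 follows from Stirling's formula for $|s|\le\sqrt r$, and from the ratios of consecutive binomial coefficients otherwise. The estimates for $M$ then follow from $M(s)=r\,\mathbb P\{Z'=s\}/(2\Psi(s))$, where $Z'$ is a sum of $r-1$ fair signs.

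Reflecting rows does not change a Gram matrix, so Fact 5 follows from [11, Theorem 4.6.1] and a union bound. For Fact 6 see [9], and for Fact 7 see [5, Lemmas 6 and 7].

## 3. MAJORITY RULE WITH CONSULTATION

The protocol has parameters $b$ and $\ell$. Reserve $b$ positive examples, and let $X,c_i,S_i$ refer to $m$ others. Call processor $i$ *doubtful* if $|S_i|<\ell$.

*Round 1.* Processor $i$ writes $y_i=\operatorname{sgn}S_i$, its entries in the reserved examples, and whether it is doubtful. If it is doubtful, it also writes $c_i$.

*Round 2.* Every processor $j$ writes $\langle c_i,c_j\rangle$ for every doubtful $i$.

*First correction.* Put $w_i'=y_i$ if $i$ is not doubtful. Otherwise put

$$w_i'=\operatorname{sgn}\Big(S_i-\rho_n\sum_{j\ne i}y_j\langle c_i,c_j\rangle\Big). \tag{2}$$

*Second correction.* Sum $w_i'x_i$ over the reserved examples $x$ with $\langle w',x\rangle<0$. Output $-w_i'$ if this sum is at most $-b\rho_n/2$, and output $w_i'$ otherwise.

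The protocol is cut off if it exhausts its budget. The first correction is a step of interference cancellation, as in multiuser detection [10]. The second thresholds a batch of perceptron updates.

The costs of the two corrections explain (1). Take $m\sim\alpha^2\pi n\log n$ and $\ell=\tau\sqrt{2m\log n}$, and ignore logarithms. About $n^{1-(\alpha-\tau)^2}$ processors are doubtful, and each costs $n$ bits. A budget of $n^\beta$ therefore asks for $\alpha-\tau>u$.

About $d=n^{1-(\alpha+\tau)^2}$ processors are confident but wrong. Unless there are none, correcting them takes $\sqrt{nd}$ reserved examples at $n$ bits each. This asks for $\alpha+\tau>v$. Adding the two conditions gives $2\alpha>u+v$.

## 4. TWO LEMMAS

Call a law $\sigma$ on $\mathbb B^r$ *$\kappa$-subadditive* if every law $\nu$ satisfies

$$\sum_jD(\nu_j\|\sigma_j)\le(1+\kappa)D(\nu\|\sigma),$$

where subscripts denote marginals. Product laws have $\kappa=0$. The first lemma shows that a half-space has $\kappa=O(1/r)$, and it covers a perturbed half-space that will be needed later.

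**Lemma 1.** *Let $\sigma$ have density $\varphi(Z)$ with respect to $U$ on $\mathbb B^r$. Put $\rho=\mathbb E_\sigma Z/r$ and $\Gamma(a)=\mathbb E_{U_a}\varphi(Z)$. Suppose that $0<\rho\le r^{-1/2}$, $\Lambda\ge2$, and*

$$\sum_z\varphi(z)e^{-\rho z}\le A_0\sqrt r,\qquad \max_z\varphi(z)e^{-\rho z}\le\Lambda,\qquad \Gamma(y\mathbf 1)\le e^{r\rho y}\quad(|y|\le\tfrac12). \tag{3}$$

*Then, for large $r$, $\sigma$ is $(A\log\Lambda/r)$-subadditive, where $A$ depends only on $A_0$.*

*Proof.* We may assume $\Lambda\le A_0\sqrt r$. We first prove that, for all $a\in[-1,1]^r$,

$$\log\Gamma(a)\le\rho\sum_ja_j+A\log\Lambda\,\frac{|a|^2}{r}. \tag{4}$$

If $|a|^2\ge r/4$, this follows from

$$\Gamma(a)\le\Lambda\,\mathbb E_{U_a}e^{\rho Z}\le\Lambda\exp\Big(\rho\sum_j a_j+r\rho^2/2\Big).$$

Otherwise write $a=y\mathbf1+d$ with $\sum d_j=0$, so that $|y|\le1/2$. Since $\Gamma$ is symmetric and multilinear, $\partial_j\Gamma-\partial_l\Gamma=(a_l-a_j)\partial_j\partial_l\Gamma$. Hence

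$$\frac{\mathrm d}{\mathrm ds}\Gamma(y\mathbf1+sd)=-\frac sr\sum_{j<l}(d_j-d_l)^2\,\partial_j\partial_l\Gamma.$$

It follows that $|\Gamma(a)-\Gamma(y\mathbf1)|\le|a|^2\max|\partial_j\partial_l\Gamma|$, where the maximum is over $j\ne l$ and the segment from $y\mathbf 1$ to $a$.

Let $a'$ lie on this segment. The mixed derivative of the generating function $\mathbb E_{U_{a'}}e^{\lambda Z}$ is

$$\sinh^2\lambda\prod_{i\ne j,l}(\cosh\lambda+a_i'\sinh\lambda).$$

For $\lambda=\rho+\mathrm i\vartheta$ we have

$$|\cosh\lambda+a_i'\sinh\lambda|^2=(\cosh\rho+a_i'\sinh\rho)^2-(1-a_i'^2)\sin^2\vartheta.$$

As $|a'|^2\le r/4$, Fourier inversion gives

$$e^{\rho z}\,|\partial_j\partial_lU_{a'}\{Z=z\}|\le Ae^{r\rho y}\int_{-\pi/2}^{\pi/2}(\rho^2+\vartheta^2)e^{-cr\vartheta^2}\mathrm d\vartheta\le Ae^{r\rho y}r^{-3/2}.$$

The first condition in (3) now gives $|\partial_j\partial_l\Gamma|\le Ae^{r\rho y}/r$. Together with the third condition, this proves (4).

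Given $\nu$, let $f_j=\mathrm d\nu_j/\mathrm d\sigma_j$. For $0<\gamma<1/2$, write $f_j(x_j)^{1-\gamma}=b_j(1+a_jx_j)$. Since $\max f_j\ge1$,

$$|a_j|\le1-\frac{\min f_j}{\max f_j}\le2\Big|\sqrt{f_j(1)}-\sqrt{f_j(-1)}\Big|,$$

so $\operatorname{Var}_{\sigma_j}\sqrt{f_j}\ge a_j^2/32$. By Hölder's inequality,

$$b_j(1+\rho a_j)=\mathbb E_{\sigma_j}f_j^{1-\gamma}\le\big(\mathbb E_{\sigma_j}\sqrt{f_j}\big)^{2\gamma}\le e^{-\gamma a_j^2/32}.$$

Now $\mathbb E_\sigma\prod f_j^{1-\gamma}=\Gamma(a)\prod b_j$, and $\rho a_j\le\log(1+\rho a_j)+a_j^2/r$. By (4), this expectation is at most one if $\gamma$ is a large enough multiple of $\log\Lambda/r$. Fact 2 then gives $(1-\gamma)\sum_jD(\nu_j\|\sigma_j)\le D(\nu\|\sigma)$. ∎

**Example.** Let $\sigma$ be uniform on $\{Z>0\}\subset\mathbb B^n$. Here $\rho=\rho_n$, and the first two conditions in (3) hold with $A_0=\Lambda=2$. The function $\Gamma(y\mathbf1)$ vanishes at $y=-1$ and has the log-concave derivative $n\rho_n(1-y^2)^{(n-1)/2}$. It is therefore log-concave, and the tangent to its logarithm at zero gives the third condition. Thus *the law of a positive example is $(A/n)$-subadditive*.

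The next lemma passes from one row to any number of rows without increasing $\kappa$.

**Lemma 2.** *Let $P$ be the law of a matrix with independent rows, each of which has a $\kappa$-subadditive law. Let $Q$ be the product of its column marginals. Let $f=\prod_jf_j(c_j)$, where $f_j\ge0$ and $\mathbb E_Pf>0$, and let $\nu\propto fP$. Then*

$$\log\frac{\mathbb E_Pf}{\mathbb E_Qf}\le\kappa D(\nu\|P), \tag{5}$$

$$\mathbb E_Pf\le\big(\mathbb E_Qf^{1+\kappa}\big)^{1/(1+\kappa)}. \tag{6}$$

*Proof.* Let $\nu_j,P_j$ be the column marginals. Expand $D(\nu_j\|P_j)$ by the chain rule over rows. By convexity, conditioning on the whole of the earlier rows can only increase each term. Applying subadditivity to each conditional row law gives

$$\sum_jD(\nu_j\|P_j)\le(1+\kappa)D(\nu\|P).$$

By Fact 2, $\log\mathbb E_Pf=\sum_j\mathbb E_{\nu_j}\log f_j-D(\nu\|P)$. Bounding each summand by Fact 2 with $g=\log f_j$ gives (5). Using $g=(1+\kappa)\log f_j$ instead gives (6). ∎

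*Remark.* By (6), every Chernoff bound for a sum $\sum_jg_j(c_j)$ under independent columns holds for $X$, with its exponent divided by $1+A/n$.

## 5. PERFECT GENERALISATION

**Theorem 1.** *Fix $0\le\beta<2$ and $0<\zeta<1$, and let $n\to\infty$ through odd values.*

1. (Necessity). *If $m\le(1-\zeta)\chi(\beta)\pi n\log n$ and $w$ is uniform on $\mathbb B^n$, then $\mathbb P\{\hat w=w\}\to0$ for every sequence of $n^\beta$-bit protocols.*
2. (Sufficiency). *If $m\ge(1+\zeta)\chi(\beta)\pi n\log n$, then a deterministic polynomial time $n^\beta$-bit protocol with at most two rounds has $\mathbb P\{\hat w=w\}\to1$, uniformly in $w$.*

For $\beta\le1$, sufficiency is Theorem 1 of [5], and necessity follows from the case $\beta>1$ by the continuity of $\chi$. So assume $1<\beta<2$. Then $u<v\le\min\{1,\sqrt2u\}$.

Since examples can be discarded, we may take $m\sim\alpha^2\pi n\log n$, with $\alpha$ fixed slightly above $(u+v)/2$ for sufficiency and slightly below it for necessity. In both parts put

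$$\tau=\alpha\,\frac{v-u}{v+u},\qquad \alpha_-=\alpha-\tau=\frac{2\alpha u}{u+v},\qquad\alpha_+=\alpha+\tau=\frac{2\alpha v}{u+v},\qquad \ell=\tau\sqrt{2m\log n}.$$

### Sufficiency

We may assume $\alpha<1$. Choose $\eta>0$ with $\alpha_-^2>u^2+4\eta$ and $\alpha_+^2>v^2+4\eta$. Run the protocol of Section 3 with $b=\lfloor n^{\beta-1}/2\rfloor=o(m)$. The analysis allows ties to be broken arbitrarily, so we may take $w=\mathbf1$.

Let $W=\{i:S_i<\ell\}$ and $E_0=\{i:y_i=-1\}\subseteq W$. By Fact 3 and Markov's inequality, with high probability

$$|W|\le N:=n^{1-\alpha_-^2+\eta},\qquad|E_0|\le n^{1-\alpha^2+\eta},\qquad|\{i:S_i\le-\ell\}|\le n^{1-\alpha_+^2+\eta}.$$

The number of bits written is then at most $nb+O(nN\log n)\le n^\beta$.

The argument of the sign in (2) equals

$$V_i+2\rho_n\sum_{j\in E_0\setminus\{i\}}\langle c_i,c_j\rangle,\qquad\text{where}\quad V_i=\sum_tx_{ti}\Big(1-\rho_n\sum_{j\ne i}x_{tj}\Big). \tag{7}$$

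Given the other entries of its row, $x_{ti}$ is unbiased unless those entries sum to zero. Hence each summand of $V_i$ has mean $\rho_n$. The summands are independent and uniformly sub-Gaussian. Their variance tends to

$$\mathbb E\big(1-\sqrt{2/\pi}\,|\mathcal N|\big)^2=1-2/\pi,$$

where $\mathcal N$ is standard normal. Since $m\rho_n^2\sim2\alpha^2\log n$, Chernoff's bound gives

$$\mathbb P\{V_i\le m\rho_n/10\}\le\exp\Big(-\frac{0.81\,m\rho_n^2}{2(1-2/\pi)+o(1)}\Big)\le n^{-2\alpha^2}.$$

So with high probability at most $n^{1-2\alpha^2+\eta}$ indices have $V_i\le m\rho_n/10$.

By Fact 5, the squares of the second terms in (7), summed over $i\in W$, total at most $A\rho_n^2mN|E_0|\log n$. Thus only $O(N|E_0|/n)$ of these terms have magnitude at least $m\rho_n/10$.

Finally, $v\le\sqrt2u$ gives $4\tau\le\alpha$, and so $2\alpha^2\ge\alpha^2+\alpha_-^2\ge\alpha_+^2$. Adding the three sources of error, we find that $E=\{i:w_i'=-1\}$ satisfies

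$$|E|\le n^{1-\alpha_+^2+3\eta}\le n^{1-v^2-\eta}$$

with high probability.

If $E$ is empty, the second correction changes nothing. Otherwise $\beta>3/2$ and $1\le|E|\le n^{2\beta-3-\eta}$. Condition on $E$, which is independent of the reserved examples. A point is positive for $w$ and negative for $w'$ exactly when $|Z_{E^c}|<Z_E$.

Consider $w_i'x_i\mathbf1\{|Z_{E^c}|<Z_E\}$ for a reserved example. For $i\notin E$ its mean is zero, by symmetry. For $i\in E$ its mean is

$$-\frac2{|E|}\mathbb E_U\big[Z_E\mathbf1\{|Z_{E^c}|<Z_E\}\big]=-(1+o(1))\rho_n.$$

Here we used that, for positive $z\equiv|E|\pmod 2$, we have $U\{|Z_{E^c}|<z\}\le(1+o(1))\rho_nz$, with asymptotic equality for $z=o(\sqrt n)$. In both cases the second moment is $O(\sqrt{|E|/n})$.

By Bernstein's inequality, each output is wrong with probability at most $\exp(-cb/\sqrt{n|E|})\le\exp(-cn^{\eta/2})$. A union bound proves sufficiency.

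### Necessity

The proof compares the true sample with a surrogate whose columns are conditionally independent. We show that the two transcript laws are close in relative entropy, and that success on the surrogate is exponentially unlikely. The first step uses $\alpha_+<v$, and the second uses $\alpha_-<u$ as well.

Since $w$ is uniform, we may fix the coins and take the protocol to be deterministic. Let every processor write its output on the board. The transcript then determines $\hat w$ and has at most $C=\lceil2n^\beta\rceil$ bits. Choose $\eta>0$ with

$$10\eta<\min\{2-\beta-\alpha_-^2,\ \ 2-\beta-\alpha_+^2/2,\ \ 1-\alpha_+^2,\ \ 4\alpha\tau\}, \tag{8}$$

and note that $\alpha_+^2-\alpha_-^2=4\alpha\tau$. Fix a set $L$ of $\lceil n^{1-2\eta}\rceil$ processors, let $R$ be its complement, and put $r=|R|$. Define

$$N=\lceil n^{1-\alpha_-^2-3\eta}\rceil,\quad k=\lceil n^{1-\alpha_+^2-4\eta}\rceil,\quad T=2\lceil n^{(1-\alpha_+^2)/2}\rceil,\quad\delta=\frac{T\log^4n}{\sqrt n}.$$

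Given $w$ and the columns $X_L$, let $\tilde w_i=\operatorname{sgn}S_i$ if $i\in L$ and $|S_i|\ge\ell$. Let $\tilde w_i=w_i$ otherwise. Thus $\tilde w$ differs from the target exactly at the confident errors of majority rule in $L$. Set

$$s_t=\sum_{i\in L}w_ix_{ti},\qquad\theta_t=\sum_{i\in L}\tilde w_ix_{ti}-T,\qquad G=\{i\in L:\ell\le w_iS_i\le\ell+\sqrt m\}.$$

We always regard column $j\in R$ as multiplied by $w_j=\tilde w_j$. Given $(w,X_L)$, the rows of $X_R$ are then independent with laws $\mu_{s_t}$. The probability of $X_L$ given $w$ is

$$\mathcal L_w=\prod_t2^{1-|L|}\Psi(s_t).$$

Write $w^J$ for $w$ with the signs in $J$ reversed. For $J\subseteq G$, the targets $w$ and $w^J$ give the same $\tilde w$.

**Lemma 3.** *With high probability $(w,X_L)$ is typical, in the following sense:*

(a) *$|G|\ge N$ and $\|X_L\|^2\le2m$;*

(b) *$|\theta_t|\le n^{(1-\eta)/2}$ and $\theta_t\le s_t\le\theta_t+2T$ for all $t$;*

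(c) *$\mathcal L_w\le n^{(4\alpha\tau+\eta/4)k}\mathcal L_{w^J}$ for all $k$-subsets $J$ of $G$.*

*Proof.* Take $w=\mathbf1$. Part (a) follows from Facts 3 and 5 and the remark after Lemma 2.

For (b), Hoeffding's inequality gives $\max_t|s_t|\le n^{(1-\eta)/2}/2$ with high probability. Also

$$s_t-\theta_t-T=2\sum_{i\in L}x_{ti}\mathbf1\{S_i\le-\ell\}.$$

Since $\mathbb E[x_{ti}\mid S_i]=S_i/m$, the mean of this sum has magnitude at most $n^{1/2-\alpha_+^2+o(1)}=o(T)$. Under independent columns its variance is at most $T^2n^{-2\eta+o(1)}$. Bernstein's inequality, the same remark, and a union bound show that its magnitude is at most $T$ for all $t$. As $T=o(n^{(1-\eta)/2})$, this gives (b).

For (c), fix any $k$-subset $J$ of $L$. In one row let $y=Z_J$ and $s=Z_{L\setminus J}$, and put

$$\xi=\log\frac{\Psi(s+y)}{\Psi(s-y)}-2\sqrt{2/\pi r}\,y.$$

This is odd in $y$, and Fact 4 gives $|\xi|\le A|y|(|s|+|y|)/n$. The row of $X_L$ has density $2\Psi(s+y)$, so

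$$\mathbb E\xi=\mathbb E_U\big[(\Psi(s+y)-\Psi(s-y))\xi\big]=O\big(k\sqrt{|L|}\,n^{-3/2}\big).$$

Let $\lambda=3\log n$. Since $\lambda|L|/n\to0$, sub-Gaussian tails and the Cauchy–Schwarz inequality give $\mathbb E\xi^2e^{\lambda|\xi|}=O(k|L|/n^2)$. Hence $\mathbb Ee^{\lambda\xi}\le1+O(\lambda^2kn^{-1-\eta})$.

The sum of $\xi$ over the rows therefore exceeds $k$ with probability at most $n^{-3k}e^{o(k)}$. By a union bound, with high probability every $k$-subset $J$ of $L$ satisfies

$$\log(\mathcal L_w/\mathcal L_{w^J})\le2\sqrt{2/\pi r}\sum_{i\in J}S_i+k.$$

For $J\subseteq G$, the right side is $(4\alpha\tau+o(1))k\log n$. ∎

We next express a small displacement of a half-space as a small bias on some independent coordinates, together with a rare correction whose mean does not change.

Put $n_0=\lceil n/\log^2n\rceil$ and $g_0=200/(\pi n_0)$. For $F\subset R$ of size $n_0$, define a law $\mathsf B_{F,h}$ on $\mathbb B^R$ as follows. The coordinates outside $F$ are uniform conditioned on $Z_{F^c}\ge2\sqrt n$. Independently of them, the coordinates in $F$ are independent with mean $\tanh h$. Let $\mathsf B'_h$ be obtained by conditioning $\mathsf B_{F,h}$ on $|Z_F|\le\sqrt n$ and then averaging over all $F$.

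**Lemma 4.** *Let $\theta\equiv r+1\pmod2$ and $|\theta|\le n^{(1-\eta)/2}$. There are a law $\mu_\theta^\circ$ and a function $h_\theta$ on $\theta+2\mathbb Z$, with $h_\theta(\theta)=0$ and*

$$h_\theta(s+2)-h_\theta(s)=-g_0\big(1+O(n^{-\eta/2})\big), \tag{9}$$

*such that for $s=\theta,\theta+2,\dots,\theta+2T$,*

$$\mu_s=\tfrac1{50}\mathsf B'_{h_\theta(s)}+\delta\,\sigma_{\theta,s}+\big(\tfrac{49}{50}-\delta\big)\mu_\theta^\circ. \tag{10}$$

*Here $\sigma_{\theta,s}$ is an $O(\log n/n)$-subadditive law, and each of its coordinates has mean $M(\theta)/r$. Its density $\varphi(Z)$ is at most $n$, and $\mathbb E_{U_a}\varphi(Z)\le4$ whenever $|a|^2\le r/2$.*

*Proof.* For $|h|\le2g_0T$, the conditioning on $|Z_F|\le\sqrt n$ removes probability at most $e^{-c\log^2n}$. The derivative in $h$ of $\mathbb E_{\mathsf B'_h}Z$ is the variance of the conditioned $Z_F$, which is $n_0(1+O(1/n))$. By Fact 4, for $\theta\le s\le\theta+2T$ we can therefore define $h=h_\theta(s)$ by

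$$\tfrac1{50}\big(\mathbb E_{\mathsf B'_h}Z-\mathbb E_{\mathsf B'_0}Z\big)=M(s)-M(\theta),$$

and (9) holds. Extend $h_\theta$ to the other values of $s$ with increments exactly $-g_0$. Define

$$\big(\tfrac{49}{50}-\delta\big)\mu_\theta^\circ=(1-\delta)\mu_\theta-\tfrac1{50}\mathsf B_0',\qquad \sigma_{\theta,s}=\mu_\theta+\delta^{-1}\Big[\mu_s-\mu_\theta-\tfrac1{50}(\mathsf B'_h-\mathsf B'_0)\Big].$$

Then (10) holds, and both measures have total mass one. The measure $\sigma=\sigma_{\theta,s}$ is exchangeable and has $\mathbb E_\sigma Z=M(\theta)$.

The law $\mathsf B_0'$ is supported on $Z\ge\sqrt n$. Its density is at most $50$, because $\Phi(-2)>1/50$. The density of $\mu_\theta$ there is $2+o(1)$, so $\mu_\theta^\circ\ge0$.

The ratio of $\mathsf B_h'$ to $\mathsf B_0'$ is $1+O(|h|\sqrt n)=1+o(\delta)$. Likewise $\Psi(s)/\Psi(\theta)=1+o(\delta)$. Consequently

$$\varphi(z)=2+o(1)\quad(z>-\theta),\qquad 0\le\varphi(z)\le3/\delta\quad(-s<z<-\theta),$$

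and $\varphi$ vanishes elsewhere. In particular $\sigma$ is a probability law.

The second range contains at most $T$ values of $Z$, and $T/\delta=o(\sqrt n)$. If $|a|^2\le r/2$, the point probabilities of $Z$ under $U_a$ are $O(n^{-1/2})$. This proves the stated bounds on $\varphi$. Since $\rho=M(\theta)/r\sim\sqrt{2/\pi r}$, it also proves the first two conditions in (3), with $\Lambda=n$.

For the third condition put $\hat y=y\sqrt r$, and recall that

$$\Gamma(y\mathbf1)=\mathbb E_\sigma\big[(1+y)^{(r+Z)/2}(1-y)^{(r-Z)/2}\big].$$

Under $\sigma$, $Z/\sqrt r$ converges in law to $|\mathcal N|$ and has uniformly sub-Gaussian tails. Hence $\Gamma(y\mathbf1)\to2\Phi(\hat y)$ uniformly on compact sets of complex $\hat y$, and uniformly in $\theta,s$. The derivatives converge too. Since $(\log\Phi)''<0$, the function $\log\Gamma(y\mathbf 1)$ is concave on $|\hat y|\le6$ for large $n$. There it lies below its tangent $r\rho y$.

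For $\hat y>6$ and $y\le1/2$, we have $\Gamma(y\mathbf1)\le4\le e^{r\rho y}$. For $\hat y<-6$ and $y\ge-1/2$, the bound $Z\ge-\sqrt r$ on the support of $\sigma$ gives

$$\Gamma(y\mathbf1)\le e^{2|\hat y|-\hat y^2/2}\le e^{-|\hat y|}\le e^{r\rho y}.$$

Lemma 1 now applies. ∎

The next lemma says that a protocol cannot concentrate its effort on the rare rows drawn from $\sigma_{\theta,s}$. A subscript on $I$ indicates the law of the input.

**Lemma 5.** *Let $\sigma=\sigma_{\theta,s}$ and $h=h_\theta(s)$ be as in Lemma 4. Every private-coin protocol in which processor $j\in R$ holds the single bit $x_j$ satisfies*

$$I_\sigma(x;\Pi)\le A\log^2n\cdot\mathbb E_FI_{\mathsf B_{F,h}}(x_F;\Pi\mid x_{F^c})+\log n.$$

*Proof.* By Fact 1, a partial transcript $\omega$ has likelihood $U(\omega)\prod_j(1+a_jx_j)$ for some vector $a=a(\omega)$. Here $U(\omega)$ is its probability under a uniform input, and the corresponding posterior law of $x$ is $U_a$.

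Stop the protocol as soon as $|a|^2\ge r/4$, or at its end. Let $\bar\Pi$ be the stopped transcript and $a$ its vector. One bit changes at most one coordinate of $a$, so $|a|^2\le r/4+1$. Put $\mathcal E=\mathbb E_U|a|^2$. We compare both sides of the claimed inequality with $\mathcal E$.

Hoeffding's lemma gives $\mathbb E_U\exp(\langle a,x\rangle-\frac32|a|^2)\le1$. By Fact 2, applied to the pair $(x,\bar\Pi)$,

$$I_\sigma(x;\bar\Pi)\le\mathbb E_\sigma\log\prod_j(1+a_jx_j)\le\mathbb E_\sigma\langle a,x\rangle\le\tfrac32\mathbb E_\sigma|a|^2+\log n.$$

The rest of the transcript adds at most $(r\log2)\,\mathbb P_\sigma\{|a|^2\ge r/4\}\le3\mathbb E_\sigma|a|^2$. A stopped transcript has probability $U(\omega)\mathbb E_{U_a}\varphi(Z)\le4U(\omega)$ under $\sigma$. Thus

$$I_\sigma(x;\Pi)\le18\mathcal E+\log n. \tag{11}$$

Call a stopped transcript *$F$-tame* if the sums of the $a_j$ over $F$ and over $F^c$ both have magnitude at most $2\sqrt n$. For $j\ne l$ we have $\mathbb E_Ua_ja_l=\mathbb E_Ux_jx_l=0$. By Chebyshev's inequality, tameness fails with $U$-probability at most $\mathcal E/4n$. Therefore

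$$\mathbb E_F\mathbb E_U\big[|a_F|^2\,\mathbf 1\{F\text{-tame}\}\big]\ge\frac{n_0}r\mathcal E-\frac{n_0}{4n}\mathcal E\ge\frac{\mathcal E}{2\log^2n}.$$

For a tame transcript, the ratio of its probabilities under $\mathsf B_{F,h}$ and $U$ is

$$\frac{U_a\{Z_{F^c}\ge2\sqrt n\}}{U\{Z_{F^c}\ge2\sqrt n\}}\prod_{j\in F}(1+a_j\tanh h)\ge c.$$

Indeed, under $U_a$ the sum $Z_{F^c}$ has mean at least $-2\sqrt n$ and variance at least $n/2$, so the central limit theorem bounds the first factor below. The product is $1+o(1)$, by tameness and because $|h|\sqrt n\to0$.

Under $\mathsf B_{F,h}$, conditioning on $(\bar\Pi,x_{F^c})$ changes the mean of $x_j$, for $j\in F$, by

$$\frac{a_j(1-\tanh^2h)}{1+a_j\tanh h}.$$

Pinsker's inequality gives $I_{\mathsf B_{F,h}}(x_F;\Pi\mid x_{F^c})\ge\frac18\mathbb E_{\mathsf B_{F,h}}|a_F|^2$. The average of the right side over $F$ is at least $c\mathcal E/\log^2n$. With (11), this proves the lemma. ∎

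We can now construct the surrogate. Fix a typical pair $(w,X_L)$. Independently for each row $t$, draw a *tag* $Y_t$ as follows.

- With probability $1/50$ the row is *regular*. The tag records a uniform set $F$ and the entries outside $F$, drawn as in $\mathsf B_{F,h}$. The entries in $F$ are called *free*.
- With probability $\delta$ the row is *special*. The tag records nothing more.
- Otherwise the tag records an entire row drawn from $\mu_{\theta_t}^\circ$.

The law of $Y=(Y_t)$ depends only on $(\tilde w,X_L)$. Let $h(w)\in\mathbb R^m$ have coordinates $h_{\theta_t}(s_t)$. Define $P'$ by drawing the free entries of row $t$ independently with mean $\tanh h(w)_t$, and drawing special rows from $\sigma_{\theta_t,s_t}$. By (10), the law of $X_R$ under $P'$ is within $me^{-c\log^2n}=o(1)$ of its true law in total variation.

For any $h\in\mathbb R^m$, define the surrogate $Q_h$ in the same way, with two changes. Free entries have means $\tanh h_t$, and special rows have *independent* entries with mean $M(\theta_t)/r$.

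**Lemma 6.** *Uniformly over typical pairs, the laws of $(\Pi,Y)$ satisfy $D(P'\|Q_{h(w)})=o(k)$.*

*Proof.* Let $X^*$ consist of the special rows. All mutual informations below are computed under $P'$. Given $Y$, the free entries act as private coins. Apply (5) to the likelihood of each transcript, as a function of $X^*$, and average. This gives

$$D(P'\|Q_{h(w)})\le\frac{A\log n}{n}I(X^*;\Pi\mid Y). \tag{12}$$

Let $\tilde Y_t$ be $Y_t$ together with the whole row if that row is special. Since the rows are independent, the chain rule gives

$$I(X^*;\Pi\mid Y)\le\sum_tI(\tilde Y_t;\Pi\mid Y_t,\tilde Y_{-t})=\delta\sum_tI(x_t;\Pi\mid t\text{ special},\tilde Y_{-t}).$$

The rows remain independent given $\tilde Y$, so also

$$C\ge I(X_R;\Pi\mid\tilde Y)\ge\frac1{50}\sum_tI(x_t;\Pi\mid t\text{ regular},Y_t,\tilde Y_{-t}).$$

Fix $t$ and $\tilde Y_{-t}$. The undetermined entries of the other rows are independent, and can be treated as private coins. So $\Pi$ is the transcript of a private-coin protocol on $x_t$. This protocol does not depend on $Y_t$, and $Y_t$ is independent of $\tilde Y_{-t}$.

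Lemma 5 therefore compares the two sums term by term, giving

$$I(X^*;\Pi\mid Y)\le A\delta(C\log^2n+m\log n).$$

By (12), the divergence is at most $n^{\beta-1-\alpha_+^2/2+o(1)}$. This is $o(k)$ by (8). ∎

It remains to show that the protocol fails on the surrogate. Fix $X_L$, $\tilde w$, and $Y$, and write $Q_h(\omega)$ for the conditional probability of the transcript $\omega$. Since (9) holds on all of $\theta+2\mathbb Z$, the vector $h(w)$ is defined for every target that gives this $\tilde w$.

**Lemma 7.** *Let $(w,X_L)$ be typical, let $h=h(w)$, and suppose that $Q_h(\omega)\ge4^{-C}$. Then, for at least half of the $k$-subsets $J$ of $G$, the vector $g=h(w^J)-h(w)$ satisfies*

$$Q_h(\omega)^2\le e^k\,Q_{h+g}(\omega)\,Q_{h-g}(\omega).$$

*Proof.* By Fact 1, $Q_h(\omega)=\prod_{j\in R}q_j(h)$. Here $q_j(h)$ is the expectation of a function $0\le f_j\le1$ of the free entries of column $j$, the special entries having been averaged out.

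Let $\nu_j$ be the law of those free entries under $Q_h$ given $\omega$. Then

$$d_j:=D(\nu_j\|U)\le-\log q_j(h)+\sum_t|h_t|.$$

Since $|h_t|\le2g_0T$, (8) gives

$$\sum_jd_j\le C\log4+n^{1+o(1)}T\le n^{1-3\eta}N. \tag{13}$$

Let $\gamma=n^{-\eta}$. Let $P_j$ project onto the eigenvectors of $\operatorname{Cov}(\nu_j)$ with eigenvalues below $1-\gamma$, and let $r_j$ be its rank. By Pinsker's inequality, the mean of $\nu_j$ has squared norm at most $2d_j$. So $\mathbb E_{\nu_j}|P_jx|^2\le(1-\gamma)r_j+2d_j$. Facts 2 and 6 give

$$\lambda(\gamma r_j-2d_j)\le d_j+A\lambda^2r_j\qquad(0<\lambda\le c).$$

Taking $\lambda$ to be a small multiple of $\gamma$ shows that $r_j\le Ad_j/\gamma^2$. By (13),

$$\sum_jr_j\le A\gamma nN. \tag{14}$$

Extend $x\sim\nu_j$ and $P_j$ by zeros to $\mathbb R^m$. For independent $x,x'\sim\nu_j$, the inequality $(\log\cosh)''\le1$ gives

$$\frac{q_j(h+g)q_j(h-g)}{q_j(h)^2}\ge e^{-|g_{(j)}|^2}\,\mathbb E\cosh\langle g,x-x'\rangle\ge e^{-|g_{(j)}|^2}\big(1+\operatorname{Var}\langle g,x\rangle\big),$$

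where $g_{(j)}$ is the restriction of $g$ to the free entries of column $j$. The variance is at least $(1-\gamma)(|g_{(j)}|^2-|P_jg|^2)$. Using $\log(1+y)\ge y-y^2$ for $y\ge0$, we obtain

$$\log\frac{Q_h(\omega)^2}{Q_{h+g}(\omega)Q_{h-g}(\omega)}\le\sum_j\big(\gamma|g|^2+|g|^4+|P_jg|^2\big). \tag{15}$$

Now choose $J$ uniformly and put $\Delta=\sum_{i\in J}w_ic_i$. By (9), $g_t=g_0\Delta_t(1+O(\sqrt\gamma))$. By Lemma 3(a),

$$|g|^2\le\bar g:=3g_0^2mk=n^{-1+o(1)}k\le\gamma.$$

In the positive semidefinite order on matrices indexed by $G$,

$$\mathbb E_J\mathbf1_J\mathbf1_J^{\mathsf T}\preceq\frac k{|G|}\mathrm{Id}+\frac{k^2}{|G|^2}\mathbf1\mathbf1^{\mathsf T}.$$

Lemma 3(a) then gives $\mathbb E_J|P_j\Delta|^2\le2mk(r_j+k)/N$. Hence

$$\mathbb E_J|P_jg|^2\le A\bar g\big(\gamma+(r_j+k)/N\big).$$

By (14) and $k/N\le\gamma$, the right side of (15) has mean $O(\gamma n\bar g)=o(k)$. It is nonnegative, so Markov's inequality completes the proof. ∎

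We finish by counting the targets that compete with the announced one. Fix $(\tilde w,X_L)$ arising from some typical pair, and fix $Y$. Let $\mathcal W$ be the set of all targets that give this $\tilde w$, and put $\mathcal L=\sum_{w\in\mathcal W}\mathcal L_w$.

Let $\Omega$ be the set of transcripts $\omega$ whose output $w$ lies in $\mathcal W$, is typical with $X_L$, and has $Q_{h(w)}(\omega)\ge4^{-C}$. For $\omega\in\Omega$, Lemmas 3(c) and 7 give

$$\mathcal L_wQ_{h(w)}(\omega)\le2\big(en^{4\alpha\tau+\eta/4}\big)^{k/2}\,\mathbb E_J\sqrt{\mathcal L_{w^J}Q_{h(w^J)}(\omega)}\ \sqrt{\mathcal L_wQ_{2h(w)-h(w^J)}(\omega)}.$$

For each $\omega$ the targets $w^J$ are distinct members of $\mathcal W$, and there are at least $\binom Nk$ of them. Therefore

$$\sum_{\omega\in\Omega}\mathbb E_J\,\mathcal L_{w^J}Q_{h(w^J)}(\omega)\le\mathcal L\Big/\binom Nk\le\mathcal L\,(k/N)^k.$$

Grouping the transcripts by their outputs gives

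$$\sum_{\omega\in\Omega}\mathbb E_J\,\mathcal L_wQ_{2h(w)-h(w^J)}(\omega)\le\mathcal L.$$

As $k/N\sim n^{-4\alpha\tau-\eta}$, the Cauchy–Schwarz inequality yields

$$\sum_{\omega\in\Omega}\mathcal L_wQ_{h(w)}(\omega)\le n^{-\eta k/3}\mathcal L.$$

For any one target, the transcripts of probability below $4^{-C}$ have total probability at most $2^{-C}$. Average over $Y$, whose law is the same throughout $\mathcal W$, and then sum over $(\tilde w,X_L)$ with weight $2^{-n}$. We get

$$\mathbb E\big[\mathbf1\{\text{typical}\}\,Q_{h(w)}\{\hat w=w\}\big]\le n^{-\eta k/3}+2^{-C}=o(e^{-k}). \tag{16}$$

For a typical pair, let $p'$ and $q$ be the success probabilities under $P'$ and $Q_{h(w)}$. Data processing and Lemma 6 give $p'\log(1/q)\le o(k)+\log2$. Separating the cases $q\le e^{-k}$ and $q>e^{-k}$ shows that $p'\le o(1)+e^kq$.

By (16), Lemma 3, and the closeness of $P'$ to the true law, $\mathbb P\{\hat w=w\}\to0$. This proves Theorem 1. ∎

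## 6. ε-GENERALISATION

The lemmas of Section 4 also give a bound valid at every sample size. Let $H$ be the Hamming distance between $\hat w$ and $w$. Let

$$p=\mathbb P\{w_1S_1<0\}+\tfrac12\mathbb P\{S_1=0\}$$

be the error probability of one majority vote.

**Theorem 2.** *There is an absolute constant $A$ such that, for all large odd $n$, all $m$, and a uniform target, every $C$-bit protocol satisfies*

$$\mathbb E\,z^H\le2^{AC/n}(1-p+pz)^{n-A}\qquad(0<z\le1).$$

*Proof.* Fix the coins. Let $Q_w$ be the product of the column marginals under target $w$. For each $w$ and each transcript $\omega$, the function $\mathbf1\{\Pi=\omega\}z^H$ is a product of functions of single columns with values in $[0,1]$.

Apply (6) to this function, with $q=1/(1+A/n)$, and sum over the at most $2^C$ transcripts by Hölder's inequality. This gives

$$\mathbb E[z^H\mid w]\le2^{C(1-q)}\big(\mathbb E_{Q_w}z^H\big)^q.$$

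When $w$ is uniform and $X\sim Q_w$, the pairs $(w_i,c_i)$ are independent. Given $X$, the weights are independent and each $\operatorname{sgn}S_i$ is a most likely value of $w_i$. Hence every estimator has $\mathbb E_w\mathbb E_{Q_w}z^H\le(1-p+pz)^n$. Jensen's inequality, with $1-q\le A/n$, finishes the proof. ∎

*Remarks.* Majority rule makes $np$ errors on average. When $np\to\infty$, Theorem 2 shows that reducing the number of errors by a fixed fraction, with probability bounded away from zero, costs $\Omega(n^2p)$ bits. That is, each error removed costs $\Omega(n)$ bits.

Letting $z\to0$ gives $\mathbb P\{\hat w=w\}\le2^{AC/n}(1-p)^{n-A}$. If $C=o(n)$ and $np\to\lambda\in(0,\infty)$, this bound tends to $e^{-\lambda}$. That is the limit obtained for majority rule in [5, Section 5]. Among $o(n)$-bit protocols, the rule is thus asymptotically optimal even inside its transition window.

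**Theorem 3.** *Fix $0<\varepsilon<1/2$ and $0<\zeta<1$. Let $n\to\infty$ through odd values, let $w$ be uniform, and put*

$$m_\varepsilon=\frac{\pi n}2\Big[\Phi^{-1}\Big(\sin^2\frac{\pi\varepsilon}2\Big)\Big]^2.$$

*If $m\le(1-\zeta)m_\varepsilon$, the binary perceptron output by any $o(n^2)$-bit protocol has error greater than $\varepsilon$ with high probability. If $m\ge(1+\zeta)m_\varepsilon$, majority rule has error less than $\varepsilon$ with high probability.*

*Proof.* By the Berry–Esseen theorem, $p=\Phi(-\sqrt{2m/\pi n})+o(1)$ when $m\to\infty$.

For the first assertion we may take $m\sim(1-\zeta)m_\varepsilon$. Choose $y$ with $\sin^2(\pi\varepsilon/2)<y<\lim p$. Theorem 2 gives

$$\mathbb P\{H\le yn\}\le z^{-yn}\,2^{o(n)}(1-p+pz)^{n-A},$$

which tends to zero for a fixed $z$ slightly below one. Now apply Fact 7.

For the second assertion, choose $y$ with $\limsup p<y<\sin^2(\pi\varepsilon/2)$. The remark after Lemma 2 gives $H\le yn$ with high probability, and Fact 7 applies again. ∎

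Golea and Marchand [6] studied the learning curve of majority rule by an average-case approximation. The rigorous bound in [5, Theorem 2] has the form of $m_\varepsilon$ with a confidence parameter inside $\Phi^{-1}$. Theorem 3 removes that parameter and shows that the resulting constant is optimal among $o(n^2)$-bit protocols.

For small $\varepsilon$, the condition $o(n^2)$ cannot be relaxed to $O(n^2)$. Writing out $1.45n$ examples and searching exhaustively recovers $w$ with high probability [8].

## 7. SUMMARY

For odd $n$, uniform examples, and a uniform target, a budget of $n^\beta$ broadcast bits, with $0\le\beta<2$ fixed, places the threshold for perfect generalisation at $\chi(\beta)\pi n\log n$. The formula reflects two costs: checking the doubtful weights one at a time, and locating the confident errors from examples written out in full. Two rounds balance these costs, and further interaction or computation does not lower the threshold.

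For a fixed error, majority rule has the best leading constant among all $o(n^2)$-bit protocols that output a binary perceptron.

The protocol of Section 3 relies on broadcast, since each doubtful column is written once and read by every processor. The threshold when each recipient of a message is charged separately is left open.
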